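# When Protection and Recovery Are Used Together: Equilibrium Thresholds for Networks with a Linear Repair Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

The operator of an infrastructure network can buy redundancy before an attack and repairs after it. We ask when both are bought in the three-stage game of Chen, Touati and Zhu. We consider $n$ nodes, fixed attack and recovery times, link costs of order $1/n$, and a defender willing to repair about $\kappa n$ links, where $0<\kappa<1$. We assume that a spanning tree is profitable even if it is abandoned after the attack. Linear redundancy and repair then occur together at the subgame perfect equilibrium (SPE) when the ratio of creation cost to removal cost lies between $1$ and a threshold. For large $n$, we bound this threshold between $1+\kappa$ and an explicit number below $2$, and we determine it at both ends. It is $1+(3/2+o(1))\kappa$ as $\kappa\to0$, and $2-(1+o(1))(1-\kappa)/\log_3\frac1{1-\kappa}$ as $\kappa\to1$. The second formula follows from an asymptotically sharp Moore-type bound for subgraphs with many independent cycles. Two ten-node case studies show that the published classification of the equilibria needs correction.

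## 1 Introduction

A damaged network is worth repairing only if it is not in too many pieces. An adversary therefore has two attacks. It can make a small cut and accept that the damage will be healed, or it can shatter the network so that the operator gives up. Redundant links make shattering more expensive, even when they cannot prevent the small cut.

Chen, Touati and Zhu [1, 2] model this interaction as a game of design, attack and healing. In their classification, a network that is attacked and healed at the SPE is always a tree. When the repair budget is limited, they also conclude that an adversary who removes links more cheaply than the defender creates them always prevails. Their argument deducts the redundant links from the repair budget. However, those links are already paid for when the healing decision is made.

This raises a question: *how large a cost advantage of the adversary can be overcome by using protection and recovery together?*

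We first reduce the question to an extremal problem on sparse graphs. We then bound the threshold for every linear repair budget and find its asymptotics at both ends, under the assumptions in Section 2. Subdivided cubic expanders are asymptotically optimal for small budgets. Subgraphs of random 4-regular graphs are asymptotically optimal for large budgets.

The main tool is Proposition 2. It states that a graph of average degree at least $d>2$ has $r$ independent cycles within $(1+o(1))\,r\log_{d-1}(n/r)$ links, as $r$ and $n/r$ grow. We do not determine the threshold exactly for intermediate budgets, nor prove that it converges as $n\to\infty$.

***Related Works:*** The number of link removals needed to create a given number of components was introduced by Boesch and Chen [3]. Sun, Zhang and Zhang [4] study the fewest links needed for a prescribed value of this quantity. Their counting bound limits our threshold to $2$. The strongly balanced graphs of Ruciński and Vince [5] give the lower bound $1+\kappa$. Our results show that neither bound is the answer in general.

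Proposition 2 concerns the generalized Hamming weights [6] of the cycle space. We recall related notions of generalized girth from Hoory's thesis [7]. The irregular Moore bound of Alon, Hoory and Linial [8] gives one cycle of length $2\log_{d-1}n+O(1)$, and we borrow their non-backtracking walk and convexity argument. Janzer, Sudakov and Tomon [9] find small subgraphs of fixed average degree $s>2$, optimally up to a power of $\log d$. We need fixed $d$, $s\to2$ and the exact constant. To our knowledge, this case is new.

***Organization of the Paper:*** Section 2 recalls the game. Section 3 reduces the SPE to an extremal problem, which Section 4 analyzes. Section 5 contains case studies and Section 6 concludes.

## 2 Dynamic Game Formulation

The game of [1] is played on $n$ nodes during the time interval $[0,1]$.

- At time $0$, the designer $D$ creates a set $\mathcal E_1$ of links.
- At time $\tau$, the adversary $A$ removes a set $\mathcal E_A\subseteq\mathcal E_1$.
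- At time $\tau+\tau_R$, $D$ creates a further set $\mathcal E_2$.

Player $D$ earns the time during which the network is connected and pays $c_D$ per link created. Player $A$ earns the remaining time and pays $c_A$ per link removed. In a tie, $A$ removes more links and $D$ creates fewer. Following [1], an initially connected network is in Situation 1 if it stays connected, Situation 2 if it is cut and healed, and Situation 3 if it is cut and abandoned.

Fix $\tau,\tau_R>0$ with $T:=1-\tau-\tau_R>0$. Fix also $\kappa\in(0,1)$ and $\rho>1$, and assume
$$c_D=\frac{T}{\kappa n},\qquad c_A=\frac{c_D}{\rho},\qquad T<\kappa\tau. \tag{1}$$
The last condition gives $\tau>(n-1)c_D$, so an abandoned tree is still profitable. Healing pays exactly when it needs at most $k:=\lceil\kappa n\rceil-1$ links.

For a graph $H$, its *rank* is its number of nodes minus its number of components. Its *nullity* $\operatorname{cyc}(H)$ is its number of links minus its rank, that is, its number of independent cycles.

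For a connected network $G$, let $\mu(G)$ be its edge connectivity. Let $\lambda(G)$ be the fewest links whose removal leaves at least $k+2$ components. Define
$$\rho_n(\kappa)=\frac1{\kappa n}\max\{\lambda(G): G\text{ is connected, with $n$ nodes and $n+k$ links}\}.$$
Let $\rho_-(\kappa)$ and $\rho_+(\kappa)$ be the lower and upper limits of $\rho_n(\kappa)$ as $n\to\infty$.

## 3 Game Analysis

We first show that $\rho_n$ is the threshold of the game.

**Proposition 1.** *Assume (1), and let $n$ be large.*

- *If $\rho<\rho_n-5/(\kappa n)$, every SPE is in Situation 2, with $|\mathcal E_1|-n\ge(\rho-1)\kappa n-2$, $|\mathcal E_A|\le3$ and $|\mathcal E_2|=1$.*
- *If $\rho\ge\rho_n$, every SPE is in Situation 3, and $\mathcal E_1$ is a tree.*

*Proof.* A disconnected initial network gives $D$ at most $\max\{0,T-(n-1)c_D\}=0$. A network with at least $1/c_D$ links also gives at most $0$. A tree gives a positive payoff. So it suffices to consider connected $G$ with $m<1/c_D$ links. Then $\mu=O(1)$.

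The best attack that is healed gives $A$ the payoff $\tau_R-\mu c_A>0$. The best attack that is not healed gives $1-\tau-\lambda c_A$. Thus $A$ always attacks, and chooses the former exactly when
$$\lambda(G)-\mu(G)>T/c_A=\rho\kappa n. \tag{2}$$
If (2) fails, $D$ receives $\tau-mc_D$. The best such network is a tree, for which $\lambda-\mu=k$. If (2) holds, $D$ receives $1-\tau_R-(m+1)c_D$. This beats the tree exactly when $m\le n+k-2$.

Adding links cannot decrease $\lambda$. Hence, if $\rho\ge\rho_n$, no network with $m\le n+k-2$ satisfies (2).

If $\rho\kappa n+5<\rho_n\kappa n$, take a maximizer in the definition of $\rho_n$ and delete two links while keeping it connected. This lowers $\lambda$ by at most $2$. The average degree is below $4$, so $\mu\le3$ and (2) holds.

Finally, removing all links outside a forest with $n-k-2$ links shows that $\lambda\le m-(n-k-2)$. Together with (2), this gives the bound on $|\mathcal E_1|$. ∎

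It is convenient to describe an attack by what survives it. Let $\nu(G)$ be the largest nullity of a subgraph of rank at most $n-k-2$.

**Lemma 1.** *A connected $G$ with $m$ links has $\lambda(G)=m-(n-k-2)-\nu(G)$. In particular, $\lambda(G)=2k+2-\nu(G)$ when $m=n+k$.*

*Proof.* A spanning subgraph has at least $k+2$ components exactly when its rank is at most $n-k-2$. It then has at most $n-k-2+\nu$ links. Conversely, a subgraph attaining $\nu$ extends to rank exactly $n-k-2$ by adding links between components. ∎

## 4 SPE Analysis of the Game

Let $u(\kappa)$ be the solution in $(0,1)$ of
$$(1+\kappa)u^{2/3}-\kappa u=1-\kappa. \tag{3}$$
The left side is concave and takes the values $0$ and $1$ at the endpoints. So the solution is unique, and the left side is below $1-\kappa$ for smaller $u$.

**Theorem 1.** *Assume (1). For all large $n$, the SPE combines linear redundancy with repair if $1<\rho<\rho_-(\kappa)$, and it is an abandoned tree if $\rho>\rho_+(\kappa)$. Moreover:*

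1. *For every $\kappa\in(0,1)$, $\;1+\kappa\le\rho_-\le\rho_+\le2-u(\kappa)<2$.*
2. *As $\kappa\to1$, $\;\rho_\pm=2-(1+o(1))\dfrac{1-\kappa}{\log_3(1/(1-\kappa))}$.*
3. *As $\kappa\to0$, $\;\rho_\pm=1+\dfrac32\kappa+O\!\left(\dfrac{\kappa}{\log(1/\kappa)}\right)$.*

The statement about the SPE follows from Proposition 1. We prove the three estimates in turn.

### 4.1 General Regime: $0<\kappa<1$

The attack repeatedly removes many links while destroying few cycles. Write $\Delta(F)=\operatorname{cyc}(G)-\operatorname{cyc}(G-F)$.

**Lemma 2.** *Let $L\ge1$ be an integer and $\beta_L=(2L+1)/(3L+3)$. Every graph with $m$ links and nullity $x>L$ has a nonempty link set $F$ with $\Delta(F)\le3L$ and $|F|\ge\beta_L\,m\,\Delta(F)/x$.*

*Proof.* Put $\alpha=\beta_Lm/x$. Suppose that $|F|<\alpha\Delta(F)$ for every nonempty $F$ with $\Delta(F)\le3L$. Then there is no bridge.

Identify one node from each component, which changes no nullity. Suppress the nodes of degree $2$. Split each node of degree above $3$ into a tree of nodes of degree $3$, joined by new edges. We obtain a connected cubic multigraph $K$ with $2(x-1)$ nodes and $3(x-1)$ edges. Each edge $e$ represents $\ell_e\ge0$ original links, and $\sum_e\ell_e=m$.

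Removing the links represented by a set of edges lowers the nullity by no more than removing those edges from $K$ does. In particular, $\ell_e\le\alpha$.

Let $S$ be a set of at most $L$ nodes of $K$, and let $B$ be the set of edges meeting $S$. Then $|B|\le3L$. Since $S$ is a proper subset, removing $B$ creates at least $|S|$ new components, so it lowers the nullity by at most $|B|-|S|$. Our supposition gives
$$\sum_{e\in B}(1-\ell_e/\alpha)\ge|S|. \tag{4}$$

Consider a non-backtracking walk that visits $L$ nodes, with repetitions allowed. Apply (4) to every subset of the visited nodes. By the supply–demand form of Hall's theorem, each amount $1-\ell_e/\alpha$ can be divided between the two ends of $e$ so that every visited node receives at least $1$.

Now sum over the $L$ visits. The sum involves $2L+1$ edges, counted with multiplicity: $L-1$ traversed edges, which contribute both shares, and $L+2$ others, which contribute one share. Therefore the amounts of these $2L+1$ edges total at least $L$.

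Let the walk enter its first node along a uniform directed edge and continue uniformly without backtracking. Each of the $2L+1$ edges is then uniformly distributed. Taking expectations gives
$$(2L+1)\Big(1-\frac{m}{3(x-1)\alpha}\Big)\ge L.$$
This says $\beta_Lm\le(x-1)\alpha$, contrary to the definition of $\alpha$. ∎

*Proof of Theorem 1(1).* Ruciński and Vince [5] proved that for $n-1\le m\le\binom n2$ there is a graph with $n$ nodes and $m$ links in which every subgraph with $v\ge2$ nodes has at most $m(v-1)/(n-1)$ links. Summing over components, a subgraph of rank $j$ has at most $mj/(n-1)$ links. So this graph is connected and has $\lambda\ge m(k+1)/(n-1)$. Taking $m=n+k$ gives $\rho_-\ge1+\kappa$.

For the upper bound, fix $0<u<u(\kappa)$. Choose $\beta<2/3$ with $(1+\kappa)u^\beta-\kappa u<1-\kappa$, and then $L$ with $\beta_L>\beta$. Let $G$ be connected with $n+k$ links, so its nullity is $k+1$. Repeatedly remove the set given by Lemma 2 until the nullity is at most $uk$.

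A step at nullity $x>uk$ multiplies the nullity by $1-\Delta/x$. Since $\Delta/x=O(1/n)$, for large $n$ it multiplies the number of links by at most
$$1-\beta_L\Delta/x\le(1-\Delta/x)^\beta .$$
The final graph thus has nullity $uk-O(1)$ and at most $(n+k)u^\beta$ links. Its rank is at most $((1+\kappa)u^\beta-\kappa u)n+O(1)\le n-k-2$. Hence $\nu(G)\ge uk-O(1)$, and Lemma 1 gives $\rho_+\le2-u$. Let $u$ increase to $u(\kappa)$. ∎

### 4.2 Large Budget Regime: $\kappa\to1$

Here the adversary can leave only a small part of the network intact, and wants that part to contain many cycles. The next result shows how many it can always find.

**Proposition 2.** *For every real $d>2$ and $\varepsilon>0$ there is a constant $C$ with the following property. If $G$ has $n$ nodes and average degree at least $d$, and $r$ is an integer with $C\le r\le n/C$, then $G$ has a subgraph of nullity at least $r$ with at most*
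$$(1+\varepsilon)\,r\log_{d-1}(n/r)$$
*links.*

*Proof.* Assume $\varepsilon<1$, and put
$$M=\ln(n/r),\qquad L=\Big\lceil\frac{(1+\varepsilon/2)M}{\ln(d-1)}\Big\rceil,\qquad\gamma=\frac{\varepsilon}{20}.$$
Choose $0<\eta\le\gamma$ so that $d'=d-2\eta>2$ and $(1+\varepsilon/2)\ln(d'-1)\ge(1+5\gamma)\ln(d-1)$. Let $J=\lceil1/\eta\rceil$. All constants below depend only on $d$ and $\varepsilon$. We take $C$, and hence $r$ and $M$, sufficiently large.

*Step 1: removing small dense subgraphs.* Call a subgraph *compact* if its nullity $j$ lies in $[1,J]$ and it has at most $(1+\eta)Lj$ links. Remove the links of compact subgraphs, one subgraph at a time.

The nullity of a link-disjoint union is at least the sum of the nullities. If this sum reaches $r$, the union has at most $(1+\eta)L(r+J)$ links, and we are done.

Otherwise the process stops after removing at most $(1+\eta)Lr\le\eta n$ links. Then repeatedly delete nodes of degree at most $1$. This does not decrease the number of links minus the number of nodes. The resulting graph $G'$ has minimum degree at least $2$, average degree at least $d'$, and at least $(d'/2-1)n$ links. It has no compact subgraph. In particular, its girth exceeds $L$, so non-backtracking walks of length at most $L$ are paths.

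*Step 2: two nodes of $G'$ are joined by at most $2^J$ paths of length at most $L$.* Choose such paths successively, each containing a link not used before. Every path after the first raises the nullity of the union. If $J+1$ paths could be chosen, their union would have nullity at least $J$ and at most $(J+1)L\le(1+\eta)JL$ links. It would contain a compact subgraph.

So all these paths lie in a union of at most $J$ of them. That union has at most $JL$ links, and hence nullity below $J$. Any two of the paths differ by an element of its binary cycle space, which proves the claim.

*Step 3: many links reach many nodes in both directions.* Let $v_0,\dots,v_L$ be the non-backtracking random walk in $G'$ started from a uniform directed link. Every link of the walk is uniformly distributed. A particular walk has probability proportional to $\prod_{j=1}^{L-1}(\deg v_j-1)^{-1}$.

Put $h(v)=\ln\min\{\deg v-1,\,8d\}$. Every node satisfies
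$$\deg v\cdot\big(h(v)-\ln(d'-1)\big)\ge\frac{d'}{d'-1}(\deg v-d').$$
If $\deg v-1\le8d$, this is the tangent inequality at $d'$ for the convex function $x\ln(x-1)$ on $[2,\infty)$. Otherwise it follows from $\ln8>2\ge d'/(d'-1)$. Summing over nodes gives $\mathbb E\,h(v_j)\ge\ln(d'-1)$.

Thus $H=\sum_{j=1}^{L-1}h(v_j)$ has mean at least $(1+4\gamma)M$. Since $H=O(M)$ always, we have $H\ge(1+3\gamma)M$ with probability at least some constant $q>0$.

The summands are bounded, so on this event there is an index $i$ for which
$$H^-=\sum_{j=1}^{i}h(v_j)\quad\text{and}\quad H^+=\sum_{j=i+1}^{L-1}h(v_j)$$
are both at least $a:=(1/2+\gamma)M$. Fix an $i$ for which this happens with probability at least $q/L$.

Let $e=(v_i,v_{i+1})$. Let $N^-(e)$ count its backward continuations by $i$ steps, and $N^+(e)$ its forward continuations by $L-1-i$ steps. Given $e$, a continuation has probability at most $\exp(-H^\pm)$. Therefore
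$$\Pr(H^\pm\ge a\mid e)\le N^\pm(e)\exp(-a).$$
For each sign, the event that $H^\pm\ge a$ but $N^\pm(e)<\frac q{4L}\exp(a)$ has probability at most $q/(4L)$. So, with probability at least $q/(2L)$, both $N^\pm(e)$ are at least $\frac q{4L}\exp(a)$. By Step 2, the continuations in each direction then have at least
$$2^{-J}\frac q{4L}\exp(a)\ \ge\ Y:=(n/r)^{(1+\gamma)/2}$$
distinct endpoints. Since $e$ is uniform, $\Omega(n/L)$ links have this property. Call them *rich*.

*Step 4: joining random seeds.* Draw two independent samples, each consisting of $z=\lceil\eta r\rceil$ independent uniform nodes of $G$. Call the sampled nodes *seeds*. Since $zY/n\le1$, one sample meets a given set of at least $Y$ nodes with probability at least $zY/(2n)$.

Hence a rich link lies on a path of length $L$ between two seeds with probability at least $(zY/2n)^2$. The expected number of links on such paths is
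$$\Omega\Big(\frac nL\cdot\frac{z^2Y^2}{n^2}\Big)=\Omega\Big(\frac{r\,(n/r)^\gamma}{L}\Big),$$
which exceeds $(r+2z)L$ because $L=O(M)$. Fix seeds for which the number of such links exceeds $(r+2z)L$.

Start with the seeds and no links. Add $r+2z$ of these paths successively, each containing a new link. Both ends of each path are already present, so it adds more links than nodes. At the end, links outnumber nodes by at least $r$, and so the nullity is at least $r$. The number of links is at most $(r+2z)L\le(1+\varepsilon)r\log_{d-1}(n/r)$. ∎

The following first-moment calculation is of a standard type. It shows that Proposition 2 is asymptotically sharp for integer $d$ when $r/n$ is a small constant.

**Lemma 3.** *Fix an integer $d\ge3$ and $\varepsilon>0$. There are $\xi,\sigma_0>0$ such that, for each fixed $0<\sigma<\sigma_0$ and all large $N$ with $dN$ even, some simple $d$-regular graph on $N$ nodes has both properties below.*

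*(a) At least $\xi|S|$ links leave every set $S$ of at most $N/2$ nodes.*

*(b) Every subgraph with at most $\sigma N$ links has nullity at most $(1+\varepsilon)\sigma N/\log_{d-1}(1/\sigma)$.*

*Proof.* Use the configuration model. It is simple with probability bounded away from zero, and has $o(N)$ cycles of any fixed length with probability $1-o(1)$ [11]. Conditioned on being simple, it satisfies (a) with probability $1-o(1)$ for some $\xi=\xi(d)>0$ [10].

Put $s=\sigma N$, $L=\log_{d-1}(1/\sigma)$ and $q=\lceil(1+\varepsilon/2)s/L\rceil$. Suppose that links outnumber nodes by at least $q$ in some subgraph with at most $s$ links. A minimal such subgraph has minimum degree at least $2$, some number $V$ of nodes, and exactly $E=V+q\le s$ links.

To count these subgraphs, choose the nodes, two half-links at each node, $2q$ further half-links, and a pairing. Their expected number is at most
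$$\binom NV\binom d2^V\binom{dV}{2q}\frac{(2E-1)!!}{(dN-2E)^E}\le\sqrt2\,(d-1)^s\Big(\frac{eds}{2q}\Big)^{2q}\sigma^q(1-\sigma)^{-s}.$$
Here we used $(2E-1)!!\le\sqrt2(2E/e)^E$ and $(E/V)^V\le e^q$. The logarithm of the bound is at most
$$-\tfrac\varepsilon2\,s\ln(d-1)+O(q\ln L+\sigma s),$$
which is $-\Omega(s)$ when $\sigma$ is small. Summing over $V$, no such subgraph exists with probability $1-o(1)$.

Now take any subgraph with at most $s$ links and discard its acyclic components. Its nullity is at most $q$ plus its number of components. Each component contains a cycle, so there are at most $s/\ell+o(N)$ components for every fixed $\ell$. Taking $\ell=\lceil4L/\varepsilon\rceil$ proves (b). ∎

*Proof of Theorem 1(2).* Put $\sigma=1-\kappa$ and $R=\sigma n/\log_3(1/\sigma)$. Fix a small $\varepsilon>0$. Take $\sigma$ small and then $n$ large.

Every network with $n+k$ links has average degree at least $4-\varepsilon$. Apply Proposition 2 with $d=4-\varepsilon$ and $r=(1-O(\varepsilon))R$. Since $\ln(n/r)=(1+o(1))\ln(1/\sigma)$ as $\sigma\to0$, a suitable implied constant gives a subgraph of nullity at least $r$ with at most $(1-\varepsilon)\sigma n\le n-k-2$ links. Thus $\nu\ge(1-O(\varepsilon))R$.

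Conversely, take the 4-regular graph of Lemma 3 on $n$ nodes, with parameter $(1+\varepsilon)\sigma$. Delete links outside a spanning tree until $n+k$ remain. Suppose a subgraph has rank at most $\sigma n$ and nullity at least $r=\lceil(1+4\varepsilon)R\rceil$. Deleting links on cycles gives a subgraph of nullity exactly $r$ with at most $\sigma n+r\le(1+\varepsilon)\sigma n$ links. This contradicts (b).

Hence the minimum of $\nu$ is $(1+O(\varepsilon))R$. Lemma 1 and $\kappa\to1$ complete the proof. ∎

### 4.3 Small Budget Regime: $\kappa\to0$

*Proof of Theorem 1(3).* Expanding (3) gives $u(\kappa)=1-\frac32\kappa+O(\kappa^2)$. The upper bound therefore follows from part (1).

For the lower bound, let $K$ be the cubic graph of Lemma 3 on $N=2k$ nodes, with $\varepsilon=1$ and $\sigma=6\kappa/\xi$. Replace its $3k$ links by paths of nearly equal lengths totaling $n+k$. The resulting network $G$ has $n$ nodes. Each path has length at most
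$$b=\Big\lceil\frac{n+k}{3k}\Big\rceil=\frac1{3\kappa}+O(1).$$
Put $a=\lceil k/b\rceil$, so that $a\le2\kappa N$ for large $n$.

Remove any $a$ links from $K$, leaving $\ell+1$ components. If all components had at most $N/2$ nodes, property (a) would give $2a\ge\xi N$, which fails for small $\kappa$. Let $S$ be the union of the $\ell$ smaller components. Property (a) gives $\xi|S|\le2a$. So $S$ spans at most $3a/\xi\le\sigma N$ links, and by (b) their nullity is at most some $w=O(\kappa N/\log(1/\kappa))$.

The set $S$ meets at least $3|S|-(|S|+w)$ links of $K$. At most $|S|-\ell+w$ of them survive. Therefore $a\ge|S|+\ell-2w\ge2\ell-2w$, that is, $\ell\le a/2+w$.

Now let $F$ be a link set whose removal splits $G$ into at least $k+2$ components. Since $|F|>k$, it meets at least $a$ of the paths. First remove one link of $F$ from each of $a$ distinct paths. This leaves at most $a/2+w+1$ components. Every further removal adds at most one component, so $|F|\ge k+a/2-w$.

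Since $a\ge k/b=(3\kappa-O(\kappa^2))k$, we obtain $\rho_-\ge1+\frac32\kappa-O(\kappa/\log(1/\kappa))$. ∎

## 5 Case Studies

Both effects of redundancy already appear in the ten-UAV setting of [1], where $n=10$ and $c_D=1/20$. We check the two examples directly.

**Protection with recovery.** Let $\tau=0.5$, $\tau_R=0.11$ and $c_A=0.035$. Then $k=7$, and Lemma 1 gives $\lambda=m-1$. A network with $\mu\ge4$ has at least $20$ links and is unprofitable. Any other connected network is attacked, and is healed exactly when $m-1-\mu>T/c_A\approx11.14$.

The cheapest networks meeting this condition have $14$ links and a bridge. They give $D$ the payoff $0.14$, whereas a tree gives $0.05$. So at the SPE, $D$ buys five redundant links, $A$ cuts a bridge, and $D$ heals. The Situation 2 lemma of [1] excludes this outcome.

**Complete deterrence.** Let $\tau=0.68$, $\tau_R=0.025$ and $c_A=0.028$. Then $k=5$. An attack that is healed never pays, and one that is not healed pays exactly when it uses at most $11$ links.

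By Lemma 1, deterrence requires $m-3-\nu\ge12$. Thus $m\ge15$, and $m=15$ suffices exactly when there is no cycle of length at most $4$. The only such graph on ten nodes is the Petersen graph. It gives $D$ the payoff $0.25$, whereas a tree gives $0.23$. So the Petersen graph is the unique SPE network, although the Situation 1 lemma of [1] rules out deterrence for these costs.

For large networks, Theorem 1(1) gives the following bounds, with the upper ones rounded up.

| $\kappa$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| lower bound on $\rho_-$ | 1.10 | 1.25 | 1.50 | 1.75 | 1.90 |
| upper bound on $\rho_+$ | 1.16 | 1.39 | 1.73 | 1.93 | 1.99 |

## 6 Conclusion

Under assumption (1), protection and recovery complement each other over a nontrivial range of costs. Redundancy makes shattering unattractive, and repair handles the small cut that the adversary chooses instead. The defender can overcome an adversary's cost advantage of $1+\kappa-o(1)$, but never one of $2$. We have found the sharp asymptotics of the threshold for small and for large repair budgets. Whether $\rho_-=\rho_+$, and what their values are for intermediate budgets, remain open.
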